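# Joint overlap suffices for weighting and regression adjustment under arbitrarily dependent designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based guarantees for treatment effect estimators rest on structural assumptions about the dependence among assignments. We show that a positivity condition can replace them. Say that an arm has *joint overlap* $\lambda$ if it misses each set $B$ of units with probability at most $e^{-\lambda|B|}$. We prove that every such arm admits non-negative weights that are exactly unbiased and satisfy the Bernstein inequality of independent sampling, at a rate of order $\lambda/\log(e/\lambda)$. Joint overlap is necessary for any estimator to satisfy such an inequality, and the logarithm cannot be removed. We then extend the decorrelation method of Su, Mou, Ding and Wainwright from Bernoulli trials to every design with joint overlap. For any bounded learner, the resulting estimator is unbiased, has a finite-sample confidence interval that scales with its residuals, and is equivalent to its oracle version under consistency alone. The proof combines minimax duality with a chaining argument for mutual information.

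## 1 Introduction

In a randomized experiment, the assignment mechanism is known, and inference about the average treatment effect (ATE) can rest on it alone. When assignments are independent, inverse probability weighting is unbiased and obeys Bernstein's inequality. Su, Mou, Ding and Wainwright [SMDW23] showed that it can also be combined with an arbitrary regression method. Their decorrelation scheme draws two random subsets of each arm, fits on one and averages on the other. It matches an oracle as soon as the fit is consistent. They closed by asking for extensions to dependent designs, including Markov, cluster and optimized assignments.

Later work has treated several families of designs. Lu et al. [LSLD25] construct conditionally independent folds for completely randomized and stratified experiments. An et al. [ADHT26] prove oracle equivalence when such folds exist and the conditional covariances are of order $1/n$. Li and Zhao [LZ26] use martingales, which requires positive sequential assignment probabilities. Structure is assumed even without covariates: the theory for general designs restricts the covariances of the assignments [AS17, Cha23], and exponential bounds are derived for particular designs [Fre26]. This leaves a basic question:

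> Which designs admit the finite-sample guarantees of Bernoulli trials, with or without regression adjustment?

There is an obvious obstruction. If an arm misses a set of units, then it carries no information about their outcomes. Exponential tail bounds therefore require that large sets be missed with exponentially small probability.

We prove that this is the only obstruction. Under that condition alone, the arm can be reweighted so that weighted sums concentrate as they do for an independent sample (Theorem 1). This holds even for designs under which the Horvitz–Thompson and difference-in-means estimators are inconsistent. The same condition supports decorrelated regression adjustment with any bounded learner (Theorem 2). We also determine the order of the worst-case minimax risk over all such designs (Theorem 3). The guarantees hold up to universal constants, and we do not claim that the weights can be computed efficiently.

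Section 2 gives the set-up and the estimator, Section 3 the guarantees, and Section 4 some consequences. The main proofs are in Section 5, and Section 6 discusses what remains open.

**Connection to existing methodology:** Bounds on miss probabilities are known to give lower-tail Chernoff bounds [PS97]. Estimation needs both tails around an exact center, and the sample itself need not have them. Chen, Valiant and Valiant [CVV20] compute, for any given design, a linear estimator whose worst-case mean-squared error is within a constant factor of the best linear one. Theorem 3 bounds that error for all designs with joint overlap.

Joint overlap says that the unobserved set is *spread* in the sense of Talagrand [Tal10]. Li [Li26] recently showed that a spread set can be covered by two Bernoulli sets. His spectral method suggests another route to Theorem 1 for fixed $\lambda$, but we do not use it.

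Our proof starts from Maurey's sampling argument [Pis81], as used in margin bounds [SFBL98]. Applied directly, that argument pays its full cost at every scale. The new step is a two-pass construction that makes the costs telescope. It is related in spirit to Talagrand's growth functionals [Tal21] and to the rate-distortion form of chaining [Liu25]. Lemma 2 adapts the density-restoring partition from communication complexity [GLM+16, GPW17].

**Notation:** We write $\|h\|_n^2=\|h\|_2^2/n$, and $\mathbf 1_B$ for the indicator vector of a set $B$. Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\mathrm{KL}$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Problem set-up and the decorrelation method

### 2.1 Problem set-up

There are $n$ units with fixed covariates and fixed potential outcomes $y_i(0),y_i(1)\in[-1,1]$. The assignment $T\in\{0,1\}^n$ has an arbitrary known law that does not depend on the outcomes.

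The ATE is the difference of two arm means, so we treat one arm at a time. Bounds for the ATE follow by a union bound. Fix an arm $t$, and write
$$S=\{i:T_i=t\},\qquad y_i=y_i(t),\qquad \mu=\frac1n\sum_{i=1}^n y_i .$$
We observe $S$ and $(y_i)_{i\in S}$. The same model describes a survey sample, or the units that receive a given exposure in a network experiment.

**Definition 1.** The set $S$ has *joint overlap* $\lambda\in(0,1]$ if
$$\mathbb P(S\cap B=\emptyset)\le e^{-\lambda|B|}\qquad\text{for all }B\subseteq[n].\tag{1}$$

For single units, this is the usual overlap condition. It does not make the standard estimators consistent. For example, split the units into two halves with outcomes $+1$ and $-1$. Let a fair coin decide which half is sampled independently at rate $3/4$, the other being sampled at rate $1/4$. Then (1) holds with $\lambda=1/4$ and $\mu=0$, but the Horvitz–Thompson estimate and the sample mean are both close to $\pm1/2$.

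### 2.2 Regular weights

**Definition 2.** A vector $w=w(S)$ is *$\pi$-regular* if $0\le w_i\le \mathbf 1\{i\in S\}/\pi$ for all $i$, and
$$\mathbb E\exp\langle a,w-\mathbf 1\rangle\le\exp(\|a\|_2^2/\pi)\qquad\text{whenever }\|a\|_\infty\le\pi.\tag{2}$$

The model case is Bernoulli sampling at rate $\pi$, with $w_i=\mathbf 1\{i\in S\}/\pi$. Weights that are $\pi$-regular are also $\pi'$-regular for every $\pi'\le\pi$.

**Lemma 1.** *Let $w$ be $\pi$-regular, $h\in[-2,2]^n$ and $\ell>0$. Then $\mathbb Ew=\mathbf 1$, and the following hold.*

*(a) With probability at least $1-2e^{-\ell}$, we have $|\langle w-\mathbf 1,h\rangle|\le2\|h\|_2\sqrt{\ell/\pi}+2\ell/\pi$.*

*(b) With probability at least $1-e^{-\ell}$, we have $\|h\|_2^2\le2\sum_iw_ih_i^2+16\ell/\pi$.*

*(c) Let $0<\rho\le\pi/2$. Given $S$, form $R\subseteq S$ by keeping each $i$ independently with probability $\rho w_i$. Then*
$$\mathbb E\exp\langle\theta,\mathbf 1_R-\rho\mathbf 1\rangle\le\exp(3\rho\|\theta\|_2^2)\qquad\text{for all }\theta\in[-1,1]^n .$$

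See Appendix A for the proof.

### 2.3 Decorrelation by restoring overlap

We will fit the regression on the subset $R$. Under a dependent design, $R$ reveals other assignments. In a matched-pair design, it shows that the partners of its members are unobserved. The next lemma confines this loss of overlap to a small set $D$.

**Lemma 2.** *Suppose that $\mathbb P(S\cap B=\emptyset)\le e^{\kappa-\lambda|B|}$ for all $B$, where $\kappa\ge0$. Let $R$ be any finitely valued random variable. There is a label $L$, which is a function of $(R,S)$ and determines $R$, and a set $D=D(L)$ such that:*

*(a) given $L$, the set $S$ is contained in $D^c$ and has joint overlap $\lambda/2$ as a subset of $D^c$;*

*(b) $\mathbb P(R=r,\ \lambda|D|/2>t)\le e^{\kappa-t}$ for all $r$ and $t$.*

See Appendix A for the proof.

Now assume (1). Theorem 1 below provides $\pi_\lambda$-regular weights for an explicit rate $\pi_\lambda$. Set $\pi=\pi_{\lambda/2}$ and choose $\rho\in(0,\pi/2]$.

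- **Step I.** Draw $R$ as in Lemma 1(c). Apply any learner to the covariates and the outcomes in $R$, obtaining predictions $\widehat f\in[-1,1]^n$. If the learner is randomized, condition on its seed.
- **Step II.** Form $(L,D)$ by Lemma 2. Let $(w_i)_{i\notin D}$ be $\pi$-regular for the law of $S$ given $L$. Let $w'$ be the weights of Proposition 1 below, with $X=(R,S)$, $u=\mathbf 1_D$ and $p=\log(1/\rho)$.
- **Step III.** Return $\widehat\mu_{\rm dc}=\widehat\mu(\widehat f)$, where
$$\widehat\mu(f)=\frac1n\sum_{i\notin D}\big\{f_i+w_i(y_i-f_i)\big\}+\frac1n\sum_{i\in S}w_i'y_i.\tag{3}$$

The last sum estimates the total over $D$, although no unit of $D$ is observed. This is possible because $D$ is random. For a fixed target $f^*$, the oracle version of the estimator is $\widehat\mu(f^*)$.

## 3 Main guarantees

### 3.1 Joint overlap is necessary and sufficient

**Theorem 1.** *There is a universal constant $c_0\in(0,1/10]$ such that, with $\pi_\lambda=c_0\lambda/\log(e/\lambda)$, the following hold.*

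*(a) If $S$ has joint overlap $\lambda$, then it admits $\pi_\lambda$-regular weights.*

*(b) Let $\pi\in(0,1]$. Suppose that some estimator $\widehat\mu$, possibly nonlinear or randomized, satisfies*
$$\mathbb E\,e^{tn(\widehat\mu-\mu)}\le e^{t^2\|y\|_2^2/\pi}\qquad\text{for all }y\in[-1,1]^n\text{ and }|t|\le\pi.$$
*Then $S$ has joint overlap $\pi/4$.*

See Section 5.3 for the proof. By (2), regular weights give an estimator $\langle w,y\rangle/n$ as in part (b). Thus, for each individual design, the best Bernstein rate and the best overlap exponent agree up to a factor of order $\log(e/\lambda)$. For a sequence of designs, one is bounded away from zero if and only if the other is.

Part (a) is a special case of a result for random targets $\langle u,y\rangle$.

**Proposition 1.** *There is a universal constant $C_0\ge1$ with the following property. Let $X$ be finitely valued, let $S=S(X)$ have joint overlap $\lambda$, let $u=u(X)\in[0,1]^n$, and let $p\ge2$. Then there are weights $w=w(X)$ with $0\le w_i\le(C_0/\lambda)\mathbf 1\{i\in S\}$ such that, for all $\theta\in[-1,1]^n$,*
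$$\mathbb E\exp\Big\{\frac{\lambda}{C_0p}\Big(\langle\theta,u-w\rangle-4\sum_iu_i\theta_i^2\Big)-\frac{e^{-p}}p\|\theta\|_2^2\Big\}\le1.\tag{4}$$
*Moreover, $\mathbb Ew=\mathbb Eu$.*

See Section 5.3 for the proof.

### 3.2 Non-asymptotic bounds and inference

**Theorem 2.** *Under (1), the estimator $\widehat\mu_{\rm dc}$ is unbiased for every learner. Let $\delta\in(0,1)$ and $\ell=\log(7/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) For any fixed $f^*\in[-1,1]^n$,*
$$\sqrt n\,|\widehat\mu_{\rm dc}-\widehat\mu(f^*)|\le2\|\widehat f-f^*\|_n\sqrt{\ell/\pi}+\frac{2\ell}{\pi\sqrt n}.$$

*(b) We have*
$$\sqrt n\,|\widehat\mu_{\rm dc}-\mu|\le2\|y-\widehat f\|_n\sqrt{\ell/\pi}+C\,\frac{\log(1/\rho)}\lambda\Big(\sqrt{\rho\ell}+\frac\ell{\sqrt n}\Big).\tag{5}$$

*(c) The bound (5) holds with $\|y-\widehat f\|_n$ replaced by the observable quantity*
$$\widehat V=\Big\{\frac2n\sum_{i\notin D}w_i(y_i-\widehat f_i)^2\Big\}^{1/2}.$$

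See Section 5.4 for the proof.

Suppose that $\lambda$ is fixed. Part (a) is the analogue of [SMDW23, Theorem 1]: if $\|\widehat f-f^*\|_n=o_{\mathbb P}(1)$, at any rate, then the estimator and its oracle version differ by $o_{\mathbb P}(n^{-1/2})$. This oracle uses our weights, since the Horvitz–Thompson oracle may be inconsistent. The second term of (5) vanishes as $\rho\to0$ and $n\to\infty$, which leaves an error proportional to the residual norm. Part (c) gives a finite-sample confidence interval, valid whether or not the learner converges.

### 3.3 The minimax cost of dependence

Let $\mathcal D(\lambda,K)$ be the set of designs with joint overlap $\lambda$ and $|S|\le K\lambda n$ almost surely. The choice $K=1/\lambda$ places no restriction on the sample size.

**Theorem 3.** *There is a universal constant $C_1$ such that, if $C_1\le K\le1/\lambda$ and $\lambda n\ge C_1\log K$, then*
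$$c\,\frac{\log K}{\lambda n}\le\sup_{\mathcal D(\lambda,K)}\ \inf_{\widehat\mu}\ \sup_{y\in[-1,1]^n}\mathbb E(\widehat\mu-\mu)^2\le C\,\frac{\log K}{\lambda n}.$$
*The infimum is over all estimators, and a linear estimator achieves the upper bound.*

See Section 5.5 for the proof. Since $\pi$-regular weights give variance at most $2/(\pi n)$, the case $K=1/\lambda$ shows that $\pi_\lambda$ has the best possible order. When the sample size is of order $\lambda n$, the worst-case mean-squared error has no logarithmic loss.

## 4 Some consequences for specific designs and procedures

### 4.1 Designs with joint overlap

Condition (1) is usually easy to check.

- **Markov, biased-coin and Gibbs designs.** If each unit enters $S$ with probability at least $\alpha$ given the earlier assignments, or given all other assignments, then $\lambda=\alpha$ works. No mixing condition is needed.
- **Negatively associated designs.** Inclusion probabilities of at least $\alpha$ give $\lambda=\alpha$. This covers complete, stratified and matched-pair randomization.
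- **Cluster designs.** Assigning clusters of size at most $q$ in either of these ways gives $\lambda=\alpha/q$.
- **Sub-Gaussian designs,** such as the Gram–Schmidt walk [HSSZ24]. With variance proxy $\sigma^2$ and inclusion probabilities of at least $\alpha$, Chernoff's bound gives $\lambda=\min\{1,\alpha^2/(2\sigma^2)\}$.

Any mixture of designs satisfying (1) also satisfies it.

### 4.2 Rerandomization and optimized assignments

**Corollary 1.** *Suppose that $\mathbb P(S\cap B=\emptyset)\le e^{\kappa-\lambda|B|}$ for all $B$, and let $\pi=\pi_{\lambda/2}$. There is a linear estimator such that, for all $y\in[-1,1]^n$ and $\ell>0$, with probability at least $1-3e^{-\ell}$,*
$$|\widehat\mu-\mu|\le2\|y\|_n\sqrt{\frac\ell{\pi n}}+\frac{4\ell}{\pi n}+\frac{2\kappa}{\lambda n}.$$

See Appendix B for the proof.

Rerandomization [MR12] and optimization [BJK15] restrict a base design to a favorable set of assignments. If the base design satisfies (1) and that set has probability at least $e^{-\kappa}$, then the corollary applies, whatever the criterion. For fixed $\lambda$, the root-$n$ rate survives up to $\kappa\asymp\sqrt n$. The last term is unavoidable, because such a restriction can exclude a fixed set of $\lfloor\kappa/\lambda\rfloor$ units from a Bernoulli sample.

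### 4.3 High-dimensional and non-parametric classes

**Corollary 2.** *Let $\mathcal F\subseteq[-1,1]^n$ contain an $\varepsilon$-net in $\|\cdot\|_n$ of size $N(\varepsilon)$. Let $\widehat f$ minimize $\sum_{i\in R}(y_i-f_i)^2$ over this net. With probability at least $1-\delta$,*
$$\|y-\widehat f\|_n\le\sqrt3\Big(\inf_{f\in\mathcal F}\|y-f\|_n+\varepsilon\Big)+10\sqrt{\frac{\log(2N(\varepsilon)/\delta)}{\rho n}}.$$

See Appendix B for the proof.

Fix $\lambda$ and $\delta$, and suppose that $\log N(\varepsilon)=o(n)$ for each $\varepsilon>0$. Letting $\varepsilon$ and $\rho$ tend to zero slowly, we obtain with probability at least $1-2\delta$ that
$$\sqrt n\,|\widehat\mu_{\rm dc}-\mu|\le C\sqrt{\ell/\pi}\,\inf_{f\in\mathcal F}\|y-f\|_n+o(1).$$
By the pseudo-dimension bound on covering numbers [Hau92], this covers truncated linear models with $d=o(n)$ covariates, and $s$-sparse ones with $s\log(ed/s)=o(n)$. No leverage or restricted eigenvalue condition is needed. It also covers classes with polynomial metric entropy of any degree.

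## 5 Proofs

### 5.1 Two tools

Let $X$ have law $P$ on a finite set, with every point having positive mass, and let $S=S(X)$ satisfy (1) under $P$. A *test law* on $\Theta\subseteq\mathbb R^n$ is a finitely supported law $Q$ of a pair $(\theta,X)$ with $\theta\in\Theta$. Its marginal $Q_X$ need not equal $P$. Given $Q$, define
$$x_i=\mathbb E_Q[\theta_i\mid X],\qquad v_i=\mathbb E_Q[\theta_i^2\mid X],\qquad \mathcal K_0=\mathrm{KL}(Q_X\|P),$$
$$\mathcal K=\mathrm{KL}(Q\|Q_\theta\otimes P)=I(\theta;X)+\mathcal K_0 .$$

**Lemma 3.** *Let $u=u(X)\in\mathbb R^n$, let $a(\theta,X)$ be real valued, and let $\Gamma,\Lambda>0$. Suppose that every test law on $\Theta$ satisfies*
$$\mathbb E_Q[\langle x,u\rangle-a(\theta,X)]\le\Gamma\,\mathbb E_Q\sum_{i\in S}(x_i)_++\Lambda\mathcal K .$$
*Then there is $w=w(X)$ with $0\le w_i\le\Gamma\mathbf 1\{i\in S\}$ such that*
$$\mathbb E_P\exp\big\{(\langle\theta,u-w\rangle-a(\theta,X))/\Lambda\big\}\le1\qquad\text{for all }\theta\in\Theta.$$

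*Proof.* The admissible maps $w$ form a compact convex set, and each $\theta$ imposes a closed constraint. We may therefore assume that $\Theta$ is finite. The function
$$\Phi(w,Q)=\mathbb E_Q[\langle\theta,u-w\rangle-a(\theta,X)]-\Lambda\mathcal K$$
is continuous and affine in $w$. It is concave in $Q$, because relative entropy is jointly convex. For each $Q$, the choice $w_i=\Gamma\mathbf 1\{i\in S,\,x_i>0\}$ gives $\Phi\le0$. By the minimax theorem, a single $w$ gives $\Phi\le0$ for all $Q$. Now take $\theta$ deterministic and maximize over $Q_X$. The Gibbs variational formula gives the claim. ∎

The second tool says that a set chosen with little information about $S$ must intersect it.

**Lemma 4.** *Let $X\sim Q_X$, let $Y$ be a finitely valued variable jointly distributed with $X$, and let $B=B(Y)\subseteq[n]$. Then*
$$\lambda\,\mathbb E|B|\le4\big\{\mathbb E|B\cap S|+I(Y;X)+\mathcal K_0\big\}.$$

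*Proof.* For a fixed $B$, apply (1) to a uniformly random subset of $B$. This gives
$$\mathbb E_P\,2^{-|B\cap S|}\le\Big(\frac{1+e^{-\lambda}}2\Big)^{|B|}\le e^{-\lambda|B|/4}.$$
Hence $\exp(\lambda|B|/4-|B\cap S|)$ has mean at most one under $\mathrm{Law}(Y)\otimes P$. The joint law of $(Y,X)$ has relative entropy $I(Y;X)+\mathcal K_0$ with respect to this product. The Donsker–Varadhan inequality completes the proof. ∎

### 5.2 The key inequality

**Lemma 5.** *There is a universal $C_0\ge1$ such that, for every $p\ge2$ and every test law on $[-1,1]^n$,*
$$\lambda\sum_i\mathbb E_Q(x_i-4v_i)_+\le C_0\Big\{\mathbb E_Q\sum_{i\in S}(x_i)_++p\,\mathcal K+e^{-p}\,\mathbb E_Q\|\theta\|_2^2\Big\}.$$

The idea is that $k$ conditionally independent copies of $\theta$ locate the coordinates where $x_i-4v_i\gtrsim p/k$, and carry information at most $kI(\theta;X)$. Lemma 4 then bounds the number of these coordinates. To avoid paying $I(\theta;X)$ at every scale, we first discard the information that a scale does not need.

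We measure accuracy as follows. For $m=(x,v)$ and $m'=(x',v')$ in $\mathbb R\times[0,\infty)$, set
$$\Delta=|x-x'|+|v-v'|,\qquad\psi(m,m')=\frac{\Delta^2}{v+v'+\Delta},$$
with $0/0=0$.

**Lemma 6.** *The function $\psi$ is symmetric and jointly convex, and has the following properties.*

*(a) $\psi(m,m'')\le8\max\{\psi(m,m'),\psi(m',m'')\}$.*

*(b) If $\psi(m,m')\le\varepsilon/40$, then $\Delta\le(v+\varepsilon)/4$.*

*(c) Let $m=(x,v)$ be the first two moments of a variable in $[-1,1]$, and let $\widehat m$ be the empirical moments of $k$ independent copies. For $p\ge2$,*
$$\mathbb E\big(\psi(m,\widehat m)-16/k\big)_+^p\le(64p/k)^p\min(1,kv)^2.$$

See Appendix A for the proof.

*Proof of Lemma 5.* Expectations are under $Q$, extended by auxiliary randomness. Write $V=\mathbb E\|\theta\|_2^2$ and $m_i=(x_i,v_i)$.

A *summary* of a random variable is a finitely valued variable generated from it by a Markov kernel. For a summary $W$ of $X$, put $m_i^W=(x_i^W,v_i^W)=\mathbb E[m_i\mid W]$. These are the first two moments of $\theta_i$ given $W$.

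Fix an integer $J\ge1$ and $\eta>0$, and set
$$b=2^{16},\qquad k_j=b^j,\qquad\varepsilon_j=2^{24}p/k_j.$$
For a random vector $Z$, let $\|Z\|_{(p)}=(\sum_i\mathbb E|Z_i|^p)^{1/p}$. With $\psi$ applied coordinatewise, the error of $W$ at scale $j$ is
$$e_j(W)=\big\|\big(\psi(m,m^W)-1024/k_j\big)_+\big\|_{(p)}.$$

**Step 1: least informative summaries, from fine to coarse.** Set $W_{J+1}=X$, $\beta_{J+1}=0$ and $r_{J+1}=I(\theta;X)$. For $j=J,\dots,0$, define
$$s_j=\frac{64p}{k_j}\Big(\sum_i\mathbb E\min\big(1,k_jv_i^{W_{j+1}}\big)^2\Big)^{1/p},\qquad\beta_j=128(\beta_{j+1}+s_j),$$
$$r_j=\inf\big\{I(\theta;W):W\text{ is a summary of }W_{j+1},\ e_j(W)\le\beta_j\big\}.$$
The variable $W_{j+1}$ itself is feasible, since $e_j\le e_{j+1}$. Choose a feasible $W_j$ with $I(\theta;W_j)\le r_j+\eta$. This yields a Markov chain $\theta\to X\to W_J\to\dots\to W_0$.

**Step 2: sampled summaries, from coarse to fine.** Given the whole chain, and independently for each $j\in\{0,\dots,J\}$, let $\Xi_j$ consist of $k_j$ independent draws from the law of $\theta$ given $W_{j+1}$. Put $Y_j=(\Xi_0,\dots,\Xi_j)$. This is generated from $W_1,\dots,W_{j+1}$, so it is a summary of $W_{j+1}$. We claim that
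$$e_j(Y_j)\le\beta_j,\qquad\text{and therefore}\qquad I(\theta;Y_j)\ge r_j.\tag{6}$$

Let $\widehat m$ be the empirical moments of $\Xi_j$. Put $\tau=16/k_j$, so that $\tau\ge1024/k_{j+1}$, and let $Z=(\psi(m,\widehat m)-8\tau)_+$. Lemma 6(a) gives
$$Z\le8\big(\psi(m,m^{W_{j+1}})-\tau\big)_++8\big(\psi(m^{W_{j+1}},\widehat m)-\tau\big)_+.$$
Applying Lemma 6(c) conditionally on $W_{j+1}$, we get $\|Z\|_{(p)}\le8(\beta_{j+1}+s_j)$.

Since $\widehat m$ is a function of $Y_j$, convexity gives $\psi(m^{Y_j},\widehat m)\le8\tau+\mathbb E[Z\mid Y_j]$. By Lemma 6(a) again,
$$\big(\psi(m,m^{Y_j})-64\tau\big)_+\le8Z+8\,\mathbb E[Z\mid Y_j].$$
Thus $e_j(Y_j)\le16\|Z\|_{(p)}\le\beta_j$, which proves (6).

**Step 3: the information costs telescope.** Let $H_j=I(Y_j;W_{j+1})$, so that $I(Y_j;X)\le H_j$. Let $Y_{-1}$ be constant, and set $H_{-1}=r_{-1}=0$. By the chain rule,
$$H_j=I(Y_{j-1};W_{j+1})+I(\Xi_j;W_{j+1}\mid Y_{j-1}).$$
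The first term is at most $H_{j-1}$, by data processing along $W_{j+1}\to W_j\to Y_{j-1}$.

The $k_j$ draws in $\Xi_j$ are independent given $(W_{j+1},Y_{j-1})$, and each has the same joint law with this pair as $\theta$ has. The second term is therefore at most
$$k_j\,I(\theta;W_{j+1}\mid Y_{j-1})=k_j\big\{I(\theta;W_{j+1})-I(\theta;Y_{j-1})\big\}\le k_j(r_{j+1}-r_{j-1}+\eta),$$
where the last step uses (6). These upper bounds are non-negative, and $\sum_{j\ge l}k_j^{-1}\le2k_l^{-1}$. Hence
$$\sum_{j=0}^J\frac{H_j}{k_j}\le2\sum_{j=0}^J(r_{j+1}-r_{j-1}+\eta)\le4I(\theta;X)+2(J+1)\eta.\tag{7}$$

**Step 4: the errors are summable.** The function $g_j(v)=k_jv^2/(1+k_jv)$ is convex and satisfies $0\le g_j(v)\le v$. With $z=k_jv$,
$$g_{j+1}(v)-g_j(v)=\frac1{k_j}\cdot\frac{(b-1)z^2}{(1+z)(1+bz)}\ge\frac{\min(1,z)^2}{8k_j}.$$
Set $W_{J+2}=X$. Since $v_i^{W_{j+1}}=\mathbb E[v_i^{W_{j+2}}\mid W_{j+1}]$, Jensen's inequality gives
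$$\frac{\mathbb E\min(1,k_jv_i^{W_{j+1}})^2}{8k_j}\le\mathbb E\,g_{j+1}(v_i^{W_{j+2}})-\mathbb E\,g_j(v_i^{W_{j+1}}).$$
Summing over $j$ and $i$ yields $\sum_jk_j^{p-1}s_j^p\le8(64p)^pV$.

Let $\gamma_j=k_j^{1-1/p}\beta_j$. As $b^{1-1/p}\ge256$, we have $\gamma_j\le\gamma_{j+1}/2+128k_j^{1-1/p}s_j$. Minkowski's inequality over $j$ then gives
$$\sum_jk_j^{p-1}\beta_j^p\le8(2^{14}p)^pV.$$

Call $i$ *bad at scale $j$* if $\psi(m_i,m_i^{Y_j})>\varepsilon_j/40$, and let $F_j$ be the number of such $i$. Since $1024/k_j\le\varepsilon_j/80$, Markov's inequality and (6) give $\mathbb EF_j\le(80\beta_j/\varepsilon_j)^p$. Using $80/1024<e^{-2}$, we obtain
$$\sum_j\varepsilon_j\,\mathbb EF_j\le2^{27}p\,(80/1024)^p\,V\le2^{27}e^{-p}V.\tag{8}$$

**Step 5: counting.** Define
$$A_j=\{i:x_i\ge4(v_i+\varepsilon_j)\},\qquad B_j=\{i:x_i^{Y_j}\ge2(v_i^{Y_j}+\varepsilon_j)\}.$$
Suppose that $i$ is not bad at scale $j$, and write $\sigma=v_i+\varepsilon_j$. By Lemma 6(b), each coordinate of $m_i^{Y_j}$ is within $\sigma/4$ of that of $m_i$. This has two consequences.

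- If $i\in A_j$, then $x_i^{Y_j}\ge15\sigma/4\ge2(5\sigma/4)$, so $i\in B_j$.
- If $i\in B_j$, then $x_i\ge2(3\sigma/4)-\sigma/4\ge\varepsilon_j$.

Since $B_j$ is a function of $Y_j$, Lemma 4 gives
$$\lambda\,\mathbb E|A_j|\le4\,\mathbb E\big|\{i\in S:x_i\ge\varepsilon_j\}\big|+4(H_j+\mathcal K_0)+5\,\mathbb EF_j.\tag{9}$$
The $\varepsilon_j$ decrease geometrically from $\varepsilon_0>1$, so
$$(x_i-4v_i)_+\le4\varepsilon_J+4b\sum_j\varepsilon_j\mathbf 1\{i\in A_j\},\qquad\sum_j\varepsilon_j\mathbf 1\{x_i\ge\varepsilon_j\}\le2(x_i)_+.$$
Multiply (9) by $\varepsilon_j$, sum over $j$, and apply (7) and (8). This proves the lemma up to an additive term $4n\varepsilon_J+Cp(J+1)\eta$. Let $\eta\to0$, and then $J\to\infty$. ∎

### 5.3 Proofs of Proposition 1 and Theorem 1

For Proposition 1, apply Lemma 3 with $\Theta=[-1,1]^n$ and
$$\Gamma=\frac{C_0}\lambda,\qquad\Lambda=\frac{C_0p}\lambda,\qquad a(\theta,X)=4\sum_iu_i\theta_i^2+\frac{C_0}\lambda e^{-p}\|\theta\|_2^2.$$
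Its hypothesis follows from Lemma 5, because $u_i(x_i-4v_i)\le(x_i-4v_i)_+$. The conclusion is (4). The left side of (4) equals one at $\theta=0$, so its gradient vanishes there. This gives $\mathbb Ew=\mathbb Eu$.

For Theorem 1(a), take $X=S$, $u=\mathbf 1$ and $p=2\log(e/\lambda)$, so that $e^{-p}\le\lambda$. Substituting $\theta=-\Lambda a$ in (4) gives
$$\mathbb E\exp\langle a,w-\mathbf 1\rangle\le\exp\{(4+C_0)\Lambda\|a\|_2^2\}\qquad\text{for }\|a\|_\infty\le1/\Lambda.$$
Also $w_i\le\Gamma\le\Lambda$. Hence $w$ is $\pi$-regular with $1/\pi=(4+C_0)\Lambda$. This is the claim with $1/c_0=2C_0(4+C_0)$.

For Theorem 1(b), first take $y=0$. Then $\mathbb E\cosh(\pi n\widehat\mu)\le1$, so $\widehat\mu=0$ almost surely. Next take $y=\mathbf 1_B$. On the event $S\cap B=\emptyset$, the data are the same as for $y=0$, so again $\widehat\mu=0$. The choice $t=-\pi/2$ gives
$$\mathbb P(S\cap B=\emptyset)\,e^{\pi|B|/2}\le e^{\pi|B|/4}.\qquad∎$$

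### 5.4 Proof of Theorem 2

From (3), we have $n(\widehat\mu_{\rm dc}-\mu)=E_1+E_2$, where
$$E_1=\sum_{i\notin D}(w_i-1)(y_i-\widehat f_i),\qquad E_2=\langle w'-\mathbf 1_D,y\rangle.$$
Given $L$, both $D$ and $\widehat f$ are fixed and $w$ is $\pi$-regular. Hence $\mathbb E[E_1\mid L]=0$. Proposition 1 gives $\mathbb EE_2=0$, so the estimator is unbiased. Part (a) is Lemma 1(a), applied conditionally on $L$ to the restriction of $f^*-\widehat f$ to $D^c$.

For part (b), Lemma 1(a) shows that, with probability at least $1-2e^{-\ell}$,
$$|E_1|\le2\|(y-\widehat f)_{D^c}\|_2\sqrt{\ell/\pi}+2\ell/\pi.\tag{10}$$
Put $p=\log(1/\rho)$. Since $\rho\le\lambda/40$, we have $p\ge2$ and $1/\pi\le Cp/\lambda$.

We next bound $|D|$. Let $q(r)=\rho^{|r|}(1-\rho)^{n-|r|}$. Apply Lemma 2(b) with $\kappa=0$ and $t=\ell+\log(1/q(r))$, and sum over $r$. With probability at least $1-e^{-\ell}$, this gives
$$\lambda|D|/2\le p|R|+2\rho n+\ell .$$
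Lemma 1(c) with $\theta=\mathbf 1$ gives $|R|\le4\rho n+\ell$ with probability at least $1-e^{-\ell}$. On both events, $|D|\le Cp(\rho n+\ell)/\lambda$.

Now apply (4) with $\theta=\pm ty$, where $t=\sqrt{\ell/(\rho n+\ell)}$. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
$$|E_2|\le4t|D|+\frac{C_0t\rho n}\lambda+\frac{C_0p\ell}{\lambda t}.$$
Together with the bound on $|D|$, this gives $|E_2|\le(Cp/\lambda)\sqrt{\ell(\rho n+\ell)}$. Adding (10) proves (5), with failure probability at most $6e^{-\ell}$.

For part (c), Lemma 1(b) gives $\|(y-\widehat f)_{D^c}\|_2^2\le n\widehat V^2+16\ell/\pi$ with probability at least $1-e^{-\ell}$. Substitute this in (10). ∎

### 5.5 Proof of Theorem 3

**Upper bound.** Fix $s\in(0,1]$ and a test law on $[-s,s]^n$, with $X=S$. For each $j\ge0$ with $\varepsilon_j:=2^js^2\le s$, let $Y_j$ consist of
$$k_j=\big\lceil32s^2\varepsilon_j^{-2}\log(4^{j+1}K)\big\rceil$$
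independent draws from the law of $\theta$ given $X$. Then $I(Y_j;X)+\mathcal K_0\le k_j\mathcal K$.

Let $B_j$ be the set of coordinates whose empirical mean is at least $\varepsilon_j/2$. By Hoeffding's inequality, given $X$, each empirical mean is within $\varepsilon_j/4$ of $x_i$ except with probability $4^{-j}/(2K)$. Lemma 4 and the bound $|S|\le K\lambda n$ give
$$\lambda\,\mathbb E|\{i:x_i\ge\varepsilon_j\}|\le2\lambda\,\mathbb E|B_j|\le8\Big\{\mathbb E|\{i\in S:x_i\ge\varepsilon_j/4\}|+4^{-j}\lambda n+k_j\mathcal K\Big\}.$$
We have $x_i\le s^2+\sum_j\varepsilon_j\mathbf 1\{x_i\ge\varepsilon_j\}$ and $\sum_j\varepsilon_jk_j\le C\log K$. Therefore
$$\mathbb E\sum_ix_i\le Cns^2+\frac C\lambda\,\mathbb E\sum_{i\in S}(x_i)_++\Lambda\mathcal K,\qquad\text{where }\Lambda=\frac{C\log K}\lambda.$$

Choose $s=\sqrt{\Lambda/n}$, which is at most one if $C_1$ is large. Apply Lemma 3 with $u=\mathbf 1$ and $a=Cns^2$, and put $\widehat\mu=\langle w,y\rangle/n$. Taking $\theta=\pm sy$ gives $\mathbb E\exp\{\pm\sqrt{n/\Lambda}\,(\widehat\mu-\mu)\}\le e^C$. Hence $\mathbb E(\widehat\mu-\mu)^2\le C\Lambda/n$.

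**Lower bound.** We use the following case of the two-family theorem of Frankl and Rödl [FR87]. There is $c_1\in(0,1]$ such that, for all large multiples $d$ of $8$, if $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ and $\langle z,\zeta\rangle\ne d/8$ for all $z\in\mathcal A$ and $\zeta\in\mathcal B$, then $|\mathcal A||\mathcal B|\le4^de^{-2c_1d}$.

*The design.* Let $d$ be the largest multiple of $8$ with $2^d\le K$. Define a random subset of $\{0,1\}^d$ as follows. With probability $1/2$, take the whole cube. Otherwise draw $\zeta$ uniformly from the cube and take $\{z:\langle z,\zeta\rangle=d/8\}$.

A subset of the cube with density $\beta>0$ is missed with probability at most
$$\tfrac12\min\{1,e^{-2c_1d}/\beta\}\le e^{-c_1d\beta}.$$
This is clear if $c_1d\beta\le1/2$. Otherwise the left side is at most $c_1d\,e^{-2c_1d}\le e^{-c_1d}$. So the random subset has joint overlap $\lambda'=c_1d2^{-d}$.

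Take $G=\lceil4\lambda n/(c_1d)\rceil$ independent copies of this construction, on disjoint cubes. For large $C_1$, we have $G\le8\lambda n/(c_1d)$ and $G2^d\le K\lambda n\le n$. Split the units into $G2^d$ groups of sizes $g$ or $g+1$, where $g=\lfloor n/(G2^d)\rfloor$, with one group for each point of each cube. Let $S$ contain one uniformly random unit from each selected group. Then $|S|\le K\lambda n$.

To check (1) for a set $B$, mark each group independently, with probability equal to the fraction of its units that lie in $B$. Then $\mathbb P(S\cap B=\emptyset)$ is the probability that no marked group is selected. Since $1-e^{-\lambda'}\ge\lambda'/2$ and groups have at most $2g$ units, this probability is at most $\exp\{-\lambda'|B|/(4g)\}\le e^{-\lambda|B|}$.

*The prior.* Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_G\in\mathbb R^{d+1}$, and put $\phi(z)=(1,(2z-\mathbf 1)/\sqrt d)$. In group $z$ of cube $l$, give $g$ fixed units the outcome $\sin\langle\xi_l,\phi(z)\rangle$. Give the remaining unit, if there is one, the outcome zero.

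If cube $l$ is selected in full, set $h_l=0$. Otherwise set $h_l=(\|\zeta_l\|_1/d-1/4,\ \zeta_l/\sqrt d)$. In the second case,
$$\langle h_l,\phi(z)\rangle=\frac2d\Big(\langle z,\zeta_l\rangle-\frac d8\Big),$$
which vanishes on every selected group. Given the design variables, $U=\sum_l\langle h_l,\xi_l\rangle$ is therefore a centered Gaussian variable independent of the observed outcomes. Its variance is at most $2G$. We may assume that $\widehat\mu\in[-1,1]$, and then $\mathbb E[\widehat\mu U]=0$.

Since $\|\phi(z)\|_2^2=2$, Gaussian integration by parts shows that $U\sin\langle\xi_l,\phi(z)\rangle$ has conditional mean $e^{-1}\langle h_l,\phi(z)\rangle$. The average of $\phi$ over the cube is $(1,0)$, and the first coordinate of $h_l$ has mean $1/8$. Hence
$$\mathbb E[\mu U]=\frac{gG2^d}{8en}\ge\frac1{16e}.$$
By the Cauchy–Schwarz inequality, the Bayes risk is at least $(16e)^{-2}/(2G)\ge c\log K/(\lambda n)$. ∎

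## 6 Discussion

For a known design, Bernstein-type inference is possible exactly when large sets of units are exponentially unlikely to be missed. The same condition allows regression adjustment with an arbitrary bounded learner. This answers the question of [SMDW23] on dependent designs at the level of rates, for designs that do not depend on the outcomes. Three questions remain.

First, the constants in our proof are large. We have not identified the smallest attainable variance for a given design, and we prove neither a central limit theorem nor a no-harm property.

Second, the weights solve convex programs whose size is that of the support of the design. It would be useful to compute regular weights in polynomial time from simulated assignments.

Third, the duality argument treats the law of $S$ as the same for all outcome vectors. Outcome-adaptive experiments therefore need a different approach.

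## Appendix A: Proofs of auxiliary lemmas

**Proof of Lemma 1.** Both sides of (2) equal one at $a=0$. Comparing gradients there gives $\mathbb Ew=\mathbf 1$.

For (a), apply Markov's inequality to (2) with $a=\pm th$, where $t=\min\{\sqrt{\pi\ell}/\|h\|_2,\ \pi/2\}$. The resulting bound $t\|h\|_2^2/\pi+\ell/t$ is at most the stated one.

For (b), take $a_i=-\pi h_i^2/8$, so that $\|a\|_2^2/\pi\le\pi\|h\|_2^2/16$. With probability at least $1-e^{-\ell}$, we get $(\pi/8)\sum_i(1-w_i)h_i^2\le\pi\|h\|_2^2/16+\ell$, which rearranges to the claim.

For (c), put $a_i=\rho(e^{\theta_i}-1)$, so that $\|a\|_\infty\le\pi$. Conditioning on $S$ and using (2) gives
$$\mathbb Ee^{\langle\theta,\mathbf 1_R\rangle}\le\mathbb Ee^{\langle a,w\rangle}\le\exp\Big(\sum_ia_i+\|a\|_2^2/\pi\Big).$$
Now use $e^t-1\le t+t^2$ and $(e^t-1)^2\le3t^2$ for $|t|\le1$. ∎

**Proof of Lemma 2.** Fix a value $r$, and start with the event $\mathcal E_1=\{R=r\}$. While $\mathbb P(\mathcal E_l)>0$, choose an inclusion-maximal set $D_l$ with
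$$\mathbb P(S\cap D_l=\emptyset\mid\mathcal E_l)\ge e^{-\lambda|D_l|/2}.$$
The empty set qualifies, so such a set exists. On the cell $\mathcal C_l=\mathcal E_l\cap\{S\cap D_l=\emptyset\}$, put $L=(r,l)$ and $D=D_l$. Continue with $\mathcal E_{l+1}=\mathcal E_l\setminus\mathcal C_l$. The process ends because $(R,S)$ is finitely valued.

For a non-empty $B\subseteq D_l^c$, maximality gives
$$\mathbb P(S\cap B=\emptyset\mid\mathcal C_l)=\frac{\mathbb P(S\cap(B\cup D_l)=\emptyset\mid\mathcal E_l)}{\mathbb P(S\cap D_l=\emptyset\mid\mathcal E_l)}\le e^{-\lambda|B|/2}.$$
This proves (a).

Next, $\mathbb P(\mathcal E_l)e^{-\lambda|D_l|/2}\le\mathbb P(S\cap D_l=\emptyset)\le e^{\kappa-\lambda|D_l|}$, so $\mathbb P(\mathcal E_l)\le e^{\kappa-\lambda|D_l|/2}$. The event in (b) is contained in $\mathcal E_l$ for the first $l$ with $\lambda|D_l|/2>t$, and is null if there is no such $l$. This proves (b). ∎

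**Proof of Lemma 6.** The function $\Delta^2/(s+\Delta)$ is jointly convex on $[0,\infty)^2$, non-decreasing in $\Delta$ and non-increasing in $s$. Since $\Delta$ is convex in $(m,m')$ and $v+v'$ is linear, $\psi$ is convex. We also have $v+v'+\Delta\le2v+2\Delta$.

For (a), assume by symmetry that $\Delta=\|m-m'\|_1\ge\|m'-m''\|_1$. Then
$$\psi(m,m'')\le\frac{4\Delta^2}{v+2\Delta}\le8\psi(m,m').$$

For (b), if $\Delta>(v+\varepsilon)/4$, then $2v+2\Delta<10\Delta$, and so $\psi>\Delta/10>\varepsilon/40$.

For (c), put $s=kv$, which we may assume positive, and let $t\ge16$. If $k\psi(m,\widehat m)>t$, then $k\Delta>\max(t,\sqrt{st})$. So one of two centered sums exceeds $r=\max(t,\sqrt{st})/2\ge8$ in absolute value. Each sum has independent terms bounded by $2$, with total variance at most $s$.

Bernstein's inequality bounds each of the four tails by $\exp\{-r^2/(2s+4r/3)\}\le e^{-t/16}$. Bennett's inequality at level $8$ bounds each by $(es/16)^4\le s^4$. Taking the geometric mean,
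$$\mathbb P(k\psi>t)\le4\min(1,s)^2e^{-t/32}.$$
Integrating gives
$$\mathbb E(k\psi-16)_+^p\le4\min(1,s)^2\int_0^\infty p\,t^{p-1}e^{-t/32}\,dt\le(64p)^p\min(1,s)^2.\qquad∎$$

## Appendix B: Proofs of corollaries

**Proof of Corollary 1.** Apply Lemma 2 with a constant $R$. Take weights $w$ that are $\pi$-regular given $L$, and set $\widehat\mu=n^{-1}\sum_{i\notin D}w_iy_i$. Then
$$n|\widehat\mu-\mu|\le\Big|\sum_{i\notin D}(w_i-1)y_i\Big|+|D|.$$
Lemma 1(a) bounds the first term. Lemma 2(b) gives $|D|\le2(\kappa+\ell)/\lambda$ with probability at least $1-e^{-\ell}$. The claim follows since $\pi\le\lambda$. ∎

**Proof of Corollary 2.** For $f$ in the net, let $h^f_i=(y_i-f_i)^2/4\in[0,1]$, and put $\ell'=\log(2N(\varepsilon)/\delta)$. Apply Lemma 1(c) with $\theta=\pm h^f/6$ and take a union bound. With probability at least $1-\delta$, every $f$ in the net satisfies
$$\Big|\sum_{i\in R}h_i^f-\rho\sum_ih_i^f\Big|\le\frac\rho2\sum_ih_i^f+6\ell'.$$
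On this event, $\|y-\widehat f\|_n^2\le3\|y-f\|_n^2+96\ell'/(\rho n)$ for every $f$ in the net. Taking square roots and using the net property completes the proof. ∎
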